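\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Proximal point method for multiobjective functions\\ with intermittently convex level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Bento, Ferreira and Sousa Junior analyzed the multiobjective proximal point method for finite maxima of functions with Lipschitz gradients, assuming that the level set of every iterate is convex. We determine at which iterations this assumption can be waived, provided that these level sets have a nonempty intersection $U$. In $\R^n$, $n\geq2$, convexity along a set of indices $K$ guarantees convergence exactly when $K$ has bounded gaps. In an infinite-dimensional Hilbert space, with at least two objectives, it guarantees weak convergence exactly when $K$ has finite complement. For each $K$ with bounded gaps and infinite complement, and for large $n$, the worst ratio between the distances from the starting point to the limit and to $U$ lies between $\exp\exp\exp(n/10)$ and $\exp\exp\exp(3n)$. When all the level sets are convex, this ratio is at most $2$.

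\noindent{\bf Keywords.} Multiobjective\,$\cdot$\,Proximal point method\,$\cdot$\,Nonconvex optimization\,$\cdot$\,Lower bounds.

\noindent{\bf AMS Classification.} 90C29\,$\cdot$\,90C26\,$\cdot$\,52A20.

\section{Introduction}
In multiobjective optimization several functions are minimized together, and a descent method may only move to points at which none of them is worse. These points form the level set $\Omega_k$ of the current iterate $x^k$. The proximal point method of \cite{BIS} selects a weak Pareto solution of a regularized problem on $\Omega_k$. It was designed for convex problems; for the quasiconvex case see \cite{APO,BCS}. Bento, Ferreira and Sousa Junior \cite{BFS} applied it to finite maxima of smooth nonconvex functions. Assuming that every $\Omega_k$ is convex, they proved that accumulation points are Pareto--Clarke critical. They obtained convergence to a weak Pareto solution under three further hypotheses, the first being that $U:=\bigcap_k\Omega_k$ is nonempty. For the criticality of accumulation points, convexity was later shown to be superfluous \cite{BCLSS}. However, the full convergence results in \cite{APO,BCS,BFS,BIS}, and the recent one for pseudoconvex functions in \cite{BCLMS}, all concern situations in which every $\Omega_k$ is convex.

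We ask how much of this convexity full convergence really needs. Suppose that $U\neq\varnothing$ and that $\Omega_k$ is known to be convex only for $k$ in a set $K$. In $\R^n$, $n\geq2$, we show that this guarantees convergence if, and only if, $K$ has bounded gaps. Thus every millionth index is enough, while a set of density one need not be. In infinite dimension, with two or more objectives, no infinite set of indices can be spared. We also find the price of the finite-dimensional improvement. If all the $\Omega_k$ are convex, the limit $x^*$ satisfies $\|x^*-x^0\|\leq2\dist(x^0,U)$. If $K$ has bounded gaps and omits infinitely many indices, however sparse, the best constant in this inequality is \emph{triply exponential} in $n$. We prove both the lower and the upper bound.

The closest geometric results are length estimates for descent curves \cite{Mainik,MP} and for self-contracted curves and sequences \cite{DDDL}; see \cite{DDD} for relaxations. They give finite length when every $\Omega_k$ is convex and the iterates are bounded. Our sequences need not be self-contracted, but we borrow from \cite{DDDL,MP} the idea of averaging over directions. The lower bound uses a logarithmic spiral, a shape familiar from generalized self-approaching curves \cite{AAIKLR}. Our planar example is in the tradition of the nonconvergent gradient curves of \cite{AMA,PdM}. The other examples turn small relative errors into exact steps for a modified function; the instability of proximal methods under such errors is discussed in \cite{GIS,SS}.

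Section~\ref{sec:pre} fixes the notation and gives three lemmas on proximal steps. Section~\ref{sec:main} contains the two theorems, with their proofs and examples. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $X$ be a real Hilbert space, $\N:=\{0,1,\dots\}$ and $\exp_3:=\exp\circ\exp\circ\exp$. For $y,z\in\R^m$ we write $y\preceq z$ if $y_j\leq z_j$ for all $j$, and $y\prec z$ if all these inequalities are strict. Given $G:X\to\R^m$, the set $\operatorname{argmin}_w\{G(x):x\in C\}$ consists of the points $x\in C$ for which no $y\in C$ has $G(y)\prec G(x)$. A point $x$ is \emph{Pareto--Clarke critical} for a locally Lipschitz $F=(f_1,\dots,f_m)$ if no direction $d$ makes all the Clarke derivatives $f_j^\circ(x,d)$ negative.

We write $F\in\mathcal F_m(L)$ if each $f_j$ is bounded below and is the maximum of finitely many functions $f_{ij}:X\to\R$ with $L$-Lipschitz gradients. The method is
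\begin{equation}\label{method}
x^{k+1}\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2e^k~:~x\in\Omega_k\Big\},\qquad \Omega_k:=\{x:F(x)\preceq F(x^k)\},
\end{equation}
where, as in \cite{BFS}, for some $\bar\lambda>0$ and $0<\bar\mu<1$,
\begin{equation}\label{param}
\|e^k\|=1,\qquad e^k_j>\bar\mu,\qquad L/\bar\mu<\lambda_k\leq\bar\lambda .
\end{equation}
The sets $\Omega_k$ are closed and nested. Hypothesis (H1) of \cite{BFS} reads
\begin{description}
\item[(H1)] $U:=\bigcap_k\Omega_k\neq\varnothing$.
\end{description}
It holds whenever $\{x^k\}$ converges. All our examples use the \emph{standard parameters} $\lambda_k=\sqrt m$ and $e^k=(1,\dots,1)/\sqrt m$. For $0<L<1$ they satisfy \eqref{param} with $L/\sqrt m<\bar\mu<1/\sqrt m$.

\begin{definition}
Let $K\subset\N$. A sequence generated by \eqref{method} is \emph{convex along $K$} if $\Omega_k$ is convex for every $k\in K$. The set $K$ has \emph{gaps bounded by $g$} if it meets every set of $g$ consecutive nonnegative integers, and \emph{bounded gaps} if this holds for some $g$.
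\end{definition}

The first lemma is well known for $m=1$; see, e.g., \cite{DDDL}.

\begin{lemma}\label{near}
In \eqref{method}, $\|x^{k+1}-x^k\|=\dist(x^k,\Omega_{k+1})$. Consequently,
\begin{equation}\label{double}
\sum_{j=k}^{l-1}\|x^{j+1}-x^j\|\leq(2^{l-k}-1)\dist(x^k,\Omega_l),\qquad k\leq l.
\end{equation}
\end{lemma}
\begin{proof}
A point of $\Omega_{k+1}\subset\Omega_k$ closer to $x^k$ than $x^{k+1}$ would improve every component in \eqref{method}. Hence $\|x^{j+1}-x^j\|\leq\dist(x^j,\Omega_l)$ for $j<l$, and this distance at most doubles at each step.
\end{proof}

\begin{remark}\label{fejer}
If $\Omega_{k+1}$ is convex, then $x^{k+1}$ is the projection of $x^k$ onto it, so $\|x^{k+1}-q\|\leq\|x^k-q\|$ for $q\in U$. If this holds for all $k$, then $\|x^k-x^0\|\leq2\dist(x^0,U)$.
\end{remark}

\begin{lemma}\label{step}
Let $F\in\mathcal F_m(L)$ with $L<1$, and use the standard parameters. Suppose that $y\in\Omega_k$ and that $f_{ij}(y)=f_j(y)$ and $\nabla f_{ij}(y)=x^k-y$ for some $i,j$. Then $x^{k+1}=y$ satisfies \eqref{method}. If $f_1=\dots=f_m$, it is the only choice.
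\end{lemma}
\begin{proof}
The point $y$ is the unique minimizer of the strongly convex function $f_{ij}+\|\cdot-x^k\|^2/2$, and hence of $f_j+\|\cdot-x^k\|^2/2$.
\end{proof}

The next lemma deflects an iterate while changing the level set of that iterate only.

\begin{lemma}\label{tilt}
Let $0<L<1$ and let $\phi:X\to\R$ have an $(L/2)$-Lipschitz gradient. Let $\{x^k\}$ be a finite or infinite sequence with $v_k:=\phi(x^k)$ strictly decreasing and $w_k:=\nabla\phi(x^k)\neq0$. Let $J$ be a set of interior indices, no two of them consecutive, such that
$$
\|x^{k-1}-x^k-w_k\|\leq\frac{L}{128}\|w_k\|,\qquad x^k-x^{k+1}=w_{k+1},\qquad k\in J.
$$
Then there is a function $f$ with $L$-Lipschitz gradient such that:
{\bf(a)} $f(x^k)=v_k$ for all $k$;
{\bf(b)} $\nabla f(x^k)=x^{k-1}-x^k$ for $k\in J$, and $\nabla f(x^k)=w_k$ for $k\notin J$;
{\bf(c)} $\{f\leq c\}=\{\phi\leq c\}$ for every $c\notin\bigcup_{k\in J}(v_{k+1},v_{k-1})$, in particular for $c=v_k$ with $k\notin J$.
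\end{lemma}
\begin{proof}
For $k\in J$ put $\xi_k:=x^{k-1}-x^k-w_k$ and $r_k:=\|w_k\|/4$. Since $\|w_k\|\leq\frac32\|w_{k+1}\|$, we have
$$
v_k-v_{k+1}\geq\tfrac34\|w_{k+1}\|^2\geq\tfrac13\|w_k\|^2,\qquad
v_{k-1}-v_k\geq\langle w_k,w_k+\xi_k\rangle-\tfrac14\|w_k+\xi_k\|^2\geq\tfrac13\|w_k\|^2 .
$$
Define $\psi_k(x):=\langle\xi_k,x-x^k\rangle\,(1-\|x-x^k\|^2/r_k^2)_+^2$. This $C^1$ function is supported in the closed ball $B_k$ of center $x^k$ and radius $r_k$, and $\psi_k(x^k)=0$, $\nabla\psi_k(x^k)=\xi_k$. Inside $B_k$ its Hessian has norm at most $16\|\xi_k\|/r_k\leq L/2$. On $B_k$,
$$
|\phi-v_k|+|\psi_k|\leq\big(\tfrac14+\tfrac1{64}+\tfrac1{512}\big)\|w_k\|^2<\tfrac13\|w_k\|^2 .
$$
So both $\phi$ and $\phi+\psi_k$ map $B_k$ into $(v_{k+1},v_{k-1})$. In particular, the balls are disjoint and $B_k$ contains no other iterate. Splitting a segment at the boundaries of the balls, we see that every finite sum of the $\psi_k$ has an $(L/2)$-Lipschitz gradient. This property passes to the full sum, since values and gradients converge pointwise. Take $f:=\phi+\sum_{k\in J}\psi_k$.
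\end{proof}

\section{Proximal Algorithm with Intermittently Convex Level Sets}\label{sec:main}
Our first result describes the sets of indices at which convexity has to be required.

\begin{theorem}\label{th1}
Let $K\subset\N$ and $0<L<1$. Consider the following property.
\begin{description}
\item[(P)] For every $F\in\mathcal F_m(L)$, every sequence generated by \eqref{method}--\eqref{param} that satisfies {\rm(H1)} and is convex along $K$ converges weakly.
\end{description}
{\bf(a)} If $2\leq\dim X<\infty$ and $m\geq1$, then {\rm(P)} holds if, and only if, $K$ has bounded gaps. In that case these sequences have finite length and their limits are Pareto--Clarke critical.

\noindent{\bf(b)} If $\dim X=\infty$ and $m\geq2$, then {\rm(P)} holds if, and only if, $\N\setminus K$ is finite.

\noindent In both cases, when {\rm(P)} fails, it fails for a bounded sequence and a differentiable $F$.
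\end{theorem}

The proof rests on two geometric lemmas and two examples. In the lemmas, $A\geq1$, the sets $C_0\supset\dots\supset C_N$ are closed and convex in $\R^n$, and the points $p_i\in C_i$ satisfy
\begin{equation}\label{angle}
\|p_{i+1}-p_i\|\leq As_i,\qquad s_i:=\dist(p_i,C_{i+1}),\qquad 0\leq i<N .
\end{equation}
An \emph{interval} is a nonempty set $B$ of consecutive indices in $\{0,\dots,N-1\}$. We put
$$
\ell(B):=\sum_{i\in B}\|p_{i+1}-p_i\|,\qquad \gamma_0:=A^{-1}(48n)^{-n},\qquad\gamma_d:=\gamma_{d-1}^8 .
$$

\begin{lemma}\label{recede}
Assume that all $s_i>0$. Every interval $B$, with last index $b-1$, contains an index $i$ such that $\dist(p_i,C_b)\geq\gamma_n\ell(B)$.
\end{lemma}
\begin{proof}
Let $u_j$ be the unit vector pointing from $p_j$ to its projection onto $C_{j+1}$. The affine function $h_j(y):=s_j-\langle u_j,y-p_j\rangle$ is nonpositive on $C_{j+1}$, and $h_j(p_i)\geq-\ell(B)$ for $i,j\in B$. A \emph{cut} of $B$ is a function $h=\sum_{j\in B}t_jh_j$ with $t_j\geq0$ and $\sum t_j\leq1$. Its \emph{normal} is $\sum t_ju_j=-\nabla h$. Let $Z(B,\gamma)$ be the set of normals of the cuts $h$ of $B$ with $\max_{i\in B}h(p_i)\geq\gamma\ell(B)$. It is a compact subset of the unit ball.

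The \emph{rank} of $B$ is the least $d$ for which some $d$-dimensional subspace $E$ satisfies $\dist(u_j,E)\leq\gamma_d$ for all $j\in B$. It lies between $1$ and $n$, and it does not increase when we pass to a subinterval. We claim that, for such $d$ and $E$,
\begin{equation}\label{claim}
\vol_d\big(P_EZ(B,\gamma_d)\big)\geq\gamma_d ,
\end{equation}
where $P_E$ is the orthogonal projection. The lemma follows, because cuts of $B$ are $1$-Lipschitz and nonpositive on $C_b$. To prove \eqref{claim}, assume it for all intervals of smaller rank (there are none if $d=1$), and write $\gamma:=\gamma_{d-1}$. Note that the normal of any cut of $B$ is within $\gamma_d$ of $E$.

Split $B$, from left to right, into shortest intervals of rank $d$, and attach any leftover indices to the last one. Call the resulting intervals \emph{blocks}. A block $D$ has rank $d$ and is the union of at most three intervals, each of which is a singleton or has smaller rank. One of them, $D'$, has $\ell(D')\geq\ell(D)/3$. Let $d':=0$ if $D'$ is a singleton, and let $d'$ be its rank otherwise. Thus $d'<d$.

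Let $Y$ be a maximal subset of $Z(D',\gamma_{d'})$ with mutual distances at least $\gamma_{d'}$. Then
$$
|Y|\geq\gamma_{d'}(2\gamma_{d'})^{-d'} .
$$
For $d'\geq1$ this follows from \eqref{claim}, since the balls of radius $\gamma_{d'}$ centered in $Y$ cover $Z(D',\gamma_{d'})$. For $D'=\{j\}$ it holds because $u_j\in Z(D',\gamma_0)$, by \eqref{angle}.

Since $D$ has rank $d$, we can choose $j_1,\dots,j_d\in D$ successively so that $u_{j_r}$ is at distance more than $\gamma_{r-1}$ from the span of $P_Eu_{j_1},\dots,P_Eu_{j_{r-1}}$. Then $P_Eu_{j_r}$ is at distance at least $\gamma_{r-1}/2$ from that span. Let
$$
Q:=\Big\{\sum_{r=1}^d\tau_ru_{j_r}~:~0\leq\tau_r\leq\frac{\gamma_{d'}}{12d}\Big\}.
$$
If $h$ is a cut witnessing $z\in Y$, then $h/2+\sum\tau_rh_{j_r}$ is a cut of $D$. At some $p_i$, $i\in D'$, its value is at least $(\frac16-\frac1{12})\gamma_{d'}\ell(D)$. Hence $z/2+Q\subset Z(D,\gamma/12)$. The sets $P_E(z/2+Q)$, $z\in Y$, are disjoint, since $\gamma_{d'}/2-\gamma_d>\gamma_{d'}/12\geq\operatorname{diam}Q$. Therefore $W_D:=P_EZ(D,\gamma/12)$ satisfies
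$$
\vol_d(W_D)\geq|Y|\Big(\frac{\gamma_{d'}}{24d}\Big)^d\prod_{r<d}\gamma_r
\geq(48d)^{-d}\,\gamma_{d'}^{\,1+d-d'}\prod_{r<d}\gamma_r\geq\gamma\cdot\gamma^2\cdot\gamma^2=\gamma^5 .
$$

For $w\in E$, let $\pi(w)\in[0,1]$ be the sum of $\ell(D)/\ell(B)$ over the blocks with $w\in W_D$. Then $\int_E\pi\geq\gamma^5$, and $\pi$ vanishes outside the unit ball. So the set $\{\pi\geq\gamma^6\}$ has volume at least $\gamma^5-2^d\gamma^6\geq\gamma_d$. It remains to show that each point $w$ of this set belongs to $P_EZ(B,\gamma_d)$.

Let $D_1,\dots,D_k$ be the blocks with $w\in W_{D_r}$, in their natural order. For each $r$ there are a cut $h^r$ of $D_r$, whose normal $z_r$ projects to $w$, and a point $y_r\in\{p_i:i\in D_r\}$ with $h^r(y_r)\geq\gamma\ell(D_r)/12$. For $r<k$ we have $h^r(y_{r+1})\leq0$, so $\langle z_r,y_{r+1}-y_r\rangle\geq\gamma\ell(D_r)/12$. Moreover, $\|z_k-z_r\|\leq2\gamma_d$ and $\sum_{r<k}\|y_{r+1}-y_r\|\leq\ell(B)$. As $\gamma\leq1/48$, we conclude that
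$$
h^k(y_1)=h^k(y_k)+\sum_{r<k}\langle z_k,y_{r+1}-y_r\rangle\geq\Big(\frac{\gamma^7}{12}-2\gamma_d\Big)\ell(B)\geq\gamma_d\,\ell(B).
$$
Thus $z_k\in Z(B,\gamma_d)$, which proves \eqref{claim}.
\end{proof}

\begin{lemma}\label{length}
For every $q\in C_N$,
$$
\sum_{i<N}\|p_{i+1}-p_i\|\leq\Gamma(n,A)\,\|p_0-q\|,\qquad\Gamma(n,A):=\gamma_n^{-1}(2+2A)^{1+(5/\gamma_n)^n}.
$$
\end{lemma}
\begin{proof}
If $s_i=0$, then $p_{i+1}=p_i$ and we may delete $p_{i+1}$ and $C_{i+1}$. So assume that $N\geq1$, that all $s_i>0$, and that $q=0$. Since $s_i\leq\|p_i\|$, we have $\|p_{i+1}\|\leq(1+A)\|p_i\|$. Put $R_t:=(2+2A)^t\|p_0\|$, and let $b_t$ be the first index $i$ with $\|p_i\|\geq R_t$. Let $T$ be the largest $t$ for which $b_t$ exists.

We have $\|p_{b_t}\|\leq R_{t+1}/2$. So, for $t<T$, Lemma~\ref{recede} gives $i_t\in[b_t,b_{t+1})$ with $\dist(p_{i_t},C_{b_{t+1}})\geq\gamma_nR_{t+1}/2$. The points $z_t:=p_{i_t}/R_{t+1}$ lie in the unit ball. If $t<t'<T$, then $R_{t+1}z_{t'}\in[0,p_{i_{t'}}]\subset C_{b_{t+1}}$, and hence $\|z_t-z_{t'}\|\geq\gamma_n/2$. Comparing volumes gives $T\leq(5/\gamma_n)^n$. Finally, Lemma~\ref{recede} bounds the total length by $\gamma_n^{-1}\max_i\|p_i\|\leq\gamma_n^{-1}R_{T+1}$.
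\end{proof}

\begin{example}\label{plane}
Suppose that $K$ does not have bounded gaps. We construct a $C^\infty$ function $f\geq0$ on $\R^2$, with $L$-Lipschitz gradient, whose proximal sequence from $x^0=(0,1)$ is bounded, is convex along $K$, and accumulates at both $(1,0)$ and $(-1,0)$.

Write $x=(a,b)$ and $\beta_i:=2^{-i}$. For $i\geq0$, the iterates will wait in the strip $V_i:=\{\beta_{2i+1}\leq b\leq\beta_{2i}\}$ and move sideways in the strip $M_i:=\{\beta_{2i+2}<b<\beta_{2i+1}\}$. Fix smooth functions $\chi_i,\kappa_i$ of $b$ with values in $[0,1]$. Here $\chi_i$ is $1$ on the upper third of $V_i$ and $0$ on its lower third, while $\kappa_i$ is supported inside the middle third and attains the value $1$. We take
$$
f(a,b):=\int_0^b\omega(s)\,ds+\sum_{i\geq0}h_i\psi_i(a,b),\qquad
\omega:=\begin{cases}\big(h_i+(h_{i-1}-h_i)\chi_i\big)(1-t_i\kappa_i)&\text{on }V_i,\\ h_i&\text{on }M_i,\end{cases}
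$$
with $\omega=h_{-1}$ for $b\geq1$ and $\omega=0$ for $b\leq0$. The numbers $h_{-1}\geq h_0\geq\dots>0$ and $t_i\in(0,1)$, and the functions $\psi_i$ supported in $M_i$, are chosen inductively. Start with $h_{-1}$ so small that $|\omega'|\leq L$ on $V_0$ for all $h_0\leq h_{-1}$ and $t_0\in[0,1]$. Suppose that the sequence has reached the upper third of $V_i$, with abscissa $\bar a\in[-2,2]$.

\emph{Choice of $\psi_i$.} Take a smooth $\sigma:\R\to[-2,2]$, with $\sigma'$ compactly supported in $(\beta_{2i+2},\beta_{2i+1})$, such that $\sigma(\beta_{2i+1})=\bar a$ and $\sigma(\beta_{2i+2})=(-1)^i$. Put
$$
\psi_i(a,b):=\delta\sin\Big(\frac{a-\sigma(b)}{\delta}\Big)\frac{\sigma'(b)}{1+\sigma'(b)^2},\qquad\phi_i:=b+\psi_i,
$$
with $\delta>0$ so small that $\phi_i$ maps $M_i$ into $(\beta_{2i+2},\beta_{2i+1})$. On the curve $a=\sigma(b)$ we have $\nabla\phi_i=(\sigma',1)/(1+\sigma'^2)$. So this curve is a trajectory of $-\nabla\phi_i$, and it crosses $M_i$ in finite time.

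\emph{Choice of $h_i$.} The proximal iteration for $h_i\phi_i$ is the implicit Euler scheme for this flow, which converges uniformly on bounded time intervals as $h_i\to0$. Start it at $(\bar a,\beta_{2i+1})$. For small $h_i$, it stays in $M_i\cap\{|a|\leq3\}$ until, at some step $N_i$, it lands in the upper third of $V_{i+1}$ with abscissa within $2^{-i}$ of $(-1)^i$. On $M_i\cup V_{i+1}$, the derivatives of $f$ of orders $1,\dots,i+2$ are bounded by $h_i$ times a constant independent of $h_i$ and of all later choices. We take $h_i$ so small that they are at most $2^{-i}L$.

\emph{Choice of $t_i$.} In $V_i$ the abscissa does not change, and $b_{k+1}+\omega(b_{k+1})=b_k$. Consider this recursion with $\omega$ continued by the constant $h_i$ below $V_i$. Its step is an increasing map that depends continuously on $t_i\in[0,1]$. For $t_i=0$ we have $b_T<\beta_{2i+1}$ for all large $T$. For $t_i=1$ the map has a fixed point in the middle third of $V_i$, so $b_T>\beta_{2i+1}$ for all $T$. Choose a large $T$ with $[T,T+N_i]\cap K=\varnothing$, and then $t_i\in(0,1)$ with $b_T=\beta_{2i+1}$. This completes the induction.

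All the derivatives of $f$ tend to zero uniformly as $b\downarrow0$. Hence $f$ is $C^\infty$, and $\|\nabla^2f\|\leq L$. By Lemma~\ref{step}, the points constructed form the proximal sequence of $f$. If $k\in K$, then $x^k$ lies in no $M_i$, and so $\Omega_k$ is the half-plane $\{b\leq b_k\}$. Finally, $0\in U$.
\end{example}

\begin{example}\label{hilbert}
Suppose that $\N\setminus K$ is infinite, and choose in it an infinite set $J=\{j_1<j_2<\dots\}$ of positive integers, no two consecutive. On $X=\R\times\ell^2$ define
$$
\phi(a,y):=\frac12\sum_{i\geq1}\alpha_iy_i^2,\qquad f_2(a,y):=\frac12\sum_{i\geq1}\beta_iy_i^2,\qquad\alpha_i:=\frac{L}{2^i},\quad\beta_i:=\frac{L}{j_{2^{i+1}}}.
$$
Let $y^0_i:=1/i$. Put $y^k_i:=y^{k-1}_i/(1+\alpha_i)$ if $k\in J\cup(J+1)$, and $y^k_i:=y^{k-1}_i/(1+\beta_i)$ otherwise. Then $y^k\to0$, and both quadratic functions decrease strictly. The gradient $w_k:=\nabla\phi(a,y^k)$ does not depend on $a$. For $2^i\leq r<2^{i+1}$,
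$$
\|w_{j_r}\|\geq\alpha_iy_i^{j_r}\geq\frac{\alpha_i}{i}\exp(-2r\alpha_i-j_r\beta_i)\geq\frac{L\exp(-5)}{2^i\,i}.
$$
Thus $\sum_{k\in J}\|w_k\|=\infty$, while $w_k\to0$. Put $a_0:=0$, $a_k:=a_{k-1}\pm L\|w_k\|/128$ for $k\in J$, and $a_k:=a_{k-1}$ otherwise. Choose the signs so that $\liminf a_k=-1$ and $\limsup a_k=1$. The sequence $x^k:=(a_k,y^k)$ is bounded and does not converge weakly.

Let $f_1$ be obtained from $\phi$ by Lemma~\ref{tilt}, and let $F:=(f_1,f_2)$. By part (c) of that lemma, $F\succeq0=F(0)$. So $F\in\mathcal F_2(L)$ and $0\in U$. The difference $x^{k-1}-x^k$ equals $\nabla f_1(x^k)$ for $k\in J\cup(J+1)$, and $\nabla f_2(x^k)$ otherwise. By Lemma~\ref{step}, $\{x^k\}$ is generated by \eqref{method}. For $k\notin J$, the set $\Omega_k=\{\phi\leq\phi(x^k)\}\cap\{f_2\leq f_2(x^k)\}$ is convex.
\end{example}

\begin{proof}[\bf Proof of Theorem~\ref{th1}]
The ``only if'' statements and the last assertion follow from Examples~\ref{plane} and~\ref{hilbert}. To pass to a larger space, compose $F$ with an orthogonal projection. To increase $m$, repeat a component.

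Let $X=\R^n$ and let $K=\{k_0<k_1<\dots\}$ have gaps bounded by $g$. By \eqref{double}, the points $p_i:=x^{k_i}$ and the sets $C_i:=\Omega_{k_i}$ satisfy \eqref{angle} with $A=2^g$. Also, the path from $x^{k_i}$ to $x^{k_{i+1}}$ has length at most $2^g\|p_{i+1}-p_i\|$. For $q\in U$, both $\|p_0-q\|$ and the length of the path from $x^0$ to $p_0$ are at most $2^g\|x^0-q\|$. Lemma~\ref{length} now yields
\begin{equation}\label{upper}
\sum_{k\geq0}\|x^{k+1}-x^k\|\leq\big(2^g+4^g\,\Gamma(n,2^g)\big)\dist(x^0,U).
\end{equation}
So $\{x^k\}$ converges to some $x^*\in U$. If $x^*$ were not Pareto--Clarke critical, a short step in a common descent direction would give a point $y$ with $f_j(y)+\bar\lambda\|y-x^*\|^2/2<f_j(x^*)$ for all $j$. Then $y\in U$ and, for large $k$,
$$
F(y)+\frac{\lambda_k}{2}\|y-x^k\|^2e^k\prec F(x^*)\preceq F(x^{k+1}),
$$
contrary to \eqref{method}. This proves (a).

If $\N\setminus K$ is finite, the classical argument applies in any $X$. By Remark~\ref{fejer}, a tail of $\{x^k\}$ is Fej\'er monotone with respect to $U$. Its weak accumulation points lie in $U$, since closed convex sets are weakly closed. These two properties imply weak convergence \cite[Theorem~5.5]{BC}, which proves (b).
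\end{proof}

The constant in \eqref{upper} is triply exponential in $n$. We now show that this growth cannot be avoided. For $0<\eta\leq1/2$, an \emph{$\eta$-chain} consists of points $p_0,\dots,p_N$, with steps $d_i:=p_{i+1}-p_i\neq0$, and vectors $u_0,\dots,u_{N-1}$ such that
\begin{description}
\item[(C1)] $\big\|u_i-d_i/\|d_i\|\big\|\leq\eta$;
\item[(C2)] $\langle u_i,p_j-p_{i+1}\rangle>0$ for $j\geq i+2$;
\item[(C3)] $\langle u_i,u_{i+1}\rangle>0$ for $i\leq N-2$.
\end{description}
Its \emph{ratio} is $\sum_i\|d_i\|$ divided by the diameter of $\{p_0,\dots,p_N\}$. Note that $\|u_i\|\leq2$. To check (C1) we use the inequality $\|v'/\|v'\|-v\|\leq2\|v'-v\|$, valid for unit vectors $v$. The key step is that two more dimensions raise the ratio to a fixed power.

\begin{lemma}\label{amplify}
There is an absolute constant $\Lambda_0$ with the following property. If $\eta\leq1/4$ and $\R^n$ contains an $\eta$-chain of ratio $\Lambda\geq\Lambda_0$, then $\R^{n+2}$ contains an $(\eta+3\Lambda^{-1/5})$-chain of ratio at least $\Lambda^{5/4}$.
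\end{lemma}
\begin{proof}
Scale the chain to diameter $1$ and length $\Lambda$. We place many copies of it along a slowly shrinking spiral in $\R^2=\mathbb C$. Put
$$
\epsilon:=\Lambda^{-1/5},\qquad S:=\Lambda^{5/4},\qquad M:=2\lceil\Lambda^{1/2}\rceil,\qquad\theta:=2\pi/M,\qquad\rho:=(\cos\theta)^{6/M}.
$$
For $0\leq r\leq M^3$, let
$$
\nu_r:=-\exp(\mathrm{i}r\theta),\qquad z_r:=-S\rho^r\nu_r,\qquad z_r':=z_r(1+\mathrm{i}\rho\sin\theta).
$$
Then $z_r'-z_r\perp\nu_r$ and $z_{r+1}-z_r'=h_r\nu_r$, where $h_r:=S\rho^r(1-\rho\cos\theta)$. As $\Lambda\to\infty$, $\rho^{M^3}$ tends to $\exp(-12\pi^2)$. Hence $h_r$ is at least a positive constant times $\Lambda^{1/4}$, while $|z_r'-z_r|\leq S\theta\leq\pi\Lambda^{3/4}$. For large $\Lambda_0$, therefore,
\begin{equation}\label{sizes}
\epsilon h_r>2,\qquad|z_r'-z_r|\leq\epsilon\Lambda .
\end{equation}
We also have
\begin{equation}\label{spiral}
\langle\nu_r,\,z_{r+j}(1+\mathrm{i}t)-z_{r+1}\rangle>0\qquad\text{for }j\geq1,\ \ 0\leq t\leq\sin\theta,\ \ (j,t)\neq(1,0).
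\end{equation}
Indeed, \eqref{spiral} says that $\rho^j(\cos j\theta-t\sin j\theta)<\rho\cos\theta$. For $j\leq M/2$, the expression in parentheses is less than $\cos\theta$. For $j>M/2$, the left side is at most $\rho\cos^3\theta\,(1+\sin^2\theta)^{1/2}\leq\rho\cos^2\theta$.

Let $\tau_i:=\Lambda^{-1}\sum_{l<i}\|d_l\|$. The new chain consists of the points
$$
p_{r,i}:=\big(p_i,\ z_r+\tau_i(z_r'-z_r)\big),\qquad0\leq r<M^3,\quad0\leq i\leq N,
$$
in lexicographic order. To the step from $p_{r,i}$ to $p_{r,i+1}$ we attach the vector $(u_i,\epsilon\nu_r)$. To the connecting step $p_{r+1,0}-p_{r,N}=(p_0-p_N,h_r\nu_r)$ we attach $(0,\nu_r)$.

By \eqref{sizes}, the direction of a step of the first kind is within $2\epsilon$ of $(d_i/\|d_i\|,0)$, and that of a connecting step is within $\epsilon$ of $(0,\nu_r)$. This gives (C1) with $\eta+3\epsilon$. For a step of the first kind, (C2) is inherited at later points of the same copy, since $z_r'-z_r\perp\nu_r$. At points of later copies, the inner product is at least $-2+\epsilon h_r>0$, by \eqref{spiral}. For a connecting step, (C2) is \eqref{spiral}. Condition (C3) follows from the old one and from $\langle\nu_r,\nu_{r+1}\rangle=\cos\theta>0$. The new length is at least $M^3\Lambda\geq8\Lambda^{5/2}$, and the new diameter is at most $4S$.
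\end{proof}

Lifting a chain to a cone converts its length into exponential growth.

\begin{lemma}\label{far}
Let $0<\eta\leq1/2$. For all large $n$, the space $\R^n$ contains an $\eta$-chain and a point $q$ such that $\langle u_i,q-p_{i+1}\rangle>0$ for all $i$, $\|q-p_0\|\leq1$ and $\|p_N-p_0\|\geq\exp_3(n/10)$.
\end{lemma}
\begin{proof}
In $\R^{n_1}$, let the steps $d_i$ be the coordinate vectors, and let $u_i:=d_i+\delta(1,\dots,1)$. For small $\delta>0$ this is an $(\eta/4)$-chain of ratio $\Lambda_1=\sqrt{n_1}$. Fix $n_1$ so large that $\Lambda_1\geq\max\{\Lambda_0,3\}$ and $3\sum_{t\geq0}\Lambda_1^{-(5/4)^t/5}\leq\eta/4$. Repeated use of Lemma~\ref{amplify} gives an $(\eta/2)$-chain in $\R^{n-1}$ whose ratio $\Lambda$ satisfies
$$
\ln\Lambda\geq(5/4)^{\lfloor(n-1-n_1)/2\rfloor}.
$$
Scale and translate it so that its diameter is $1$ and $p_N=0$. With $\epsilon:=\eta/10$, put
$$
R_i:=\prod_{l<i}(1+\epsilon^2\|d_l\|),\qquad p_i':=R_i\,(p_i,1/\epsilon),\qquad u_i':=(u_i,-\epsilon\langle u_i,p_{i+1}\rangle),\qquad q:=(0,1/\epsilon).
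$$
We have
$$
\frac{p_{i+1}'-p_i'}{R_i\|d_i\|}=\Big(\frac{d_i}{\|d_i\|},0\Big)+(\epsilon^2p_{i+1},\epsilon),\qquad\langle u_i',p_j'\rangle=R_j\langle u_i,p_j-p_{i+1}\rangle .
$$
The first identity gives (C1) with $\eta/2+3\epsilon+2\epsilon=\eta$. The second gives $\langle u_i',p_{i+1}'\rangle=0$ and (C2). As $q=p_N'/R_N$, it also gives $\langle u_i',q-p_{i+1}'\rangle>0$ for $i\leq N-2$. The last coordinates of the $u_i'$ are nonnegative, by (C2) with $j=N$, so (C3) persists. Now discard the last point. We have $\|q-p_0'\|\leq1$ and
$$
\|p_{N-1}'-p_0'\|\geq R_{N-1}-1\geq\exp\big(\epsilon^2(\Lambda-1)/2\big)-1 .
$$
Since $\frac12\ln\frac54>\frac1{10}$, this exceeds $\exp_3(n/10)$ for large $n$.
\end{proof}

It remains to make the method follow such a chain. The iterates will slow down while they wait for an index outside $K$, and will be deflected when it comes.

\begin{lemma}\label{realize}
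Let $0<L<1$, let $\N\setminus K$ be infinite, and let $\eta:=L^2/4000$. Consider an $\eta$-chain and a point $q$ with $\langle u_i,q-p_{i+1}\rangle>0$ for all $i$. Then there is $f\in\mathcal F_1(L)$, minimized at both $p_N$ and $q$, whose proximal sequence from $p_0$, with the standard parameters, is convex along $K$ and is eventually equal to $p_N$.
\end{lemma}
\begin{proof}
Normalize the $u_i$ and write $d_i=s_iu_i+\zeta_i$ with $\zeta_i\perp u_i$. By (C1), $s_i\geq\|d_i\|/2$ and $\|\zeta_i\|\leq2\eta s_i$. Let $\Delta>0$ be a lower bound for the numbers in (C2) and for all the numbers $\langle u_i,q-p_{i+1}\rangle$ and $s_{i+1}\langle u_i,u_{i+1}\rangle$.

Choose an infinite set $J\subset\{0\}\cup(\N\setminus K)$ that contains $0$ and no two consecutive integers. Put $\omega_k:=(1+L/2)^{-\dist(k,J)}$. Then $|\omega_{k-1}-\omega_k|\leq L\omega_k/2$, and $1\leq\sum_{j<k\leq j'}\omega_k\leq6/L$ for successive elements $j<j'$ of $J$.

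We choose $0=T_0<T_1<\dots<T_N$ in $J$ inductively. The indices $T_i\leq k\leq T_{i+1}$ form \emph{phase $i$}. In this phase put
$$
W_i:=\sum_{T_i<l\leq T_{i+1}}\omega_l,\qquad\alpha_i:=\frac{s_i}{W_i},\qquad\delta_i:=\frac{6}{LW_i},\qquad\tau_k:=\frac1{W_i}\sum_{T_i<l\leq k}\omega_l .
$$
Both $\alpha_i$ and $\delta_i$ tend to zero as $T_{i+1}\to\infty$. We require $\delta_i\leq1/2$, so that $J_i:=J\cap(T_i,T_{i+1})$ is nonempty. Let $\sigma_k:=\tau_{k'}/\tau_{\max J_i}$, where $k'$ is the largest element of $J_i\cup\{T_i\}$ not exceeding $k$. Then $\sigma_k$ rises from $0$ to $1$. It changes only at the indices of $J_i$, each time by at most $2\delta_i$, and
\begin{equation}\label{track}
\tau_k-\delta_i\leq\sigma_k\leq(1+2\delta_i)\tau_k .
\end{equation}
The iterates of phase $i$ are $x^k:=p_i+\tau_ks_iu_i+\sigma_k\zeta_i$. They lead from $p_i$ to $p_{i+1}$.

Let $\phi_i(x):=\Theta_i(\langle u_i,p_{i+1}-x\rangle)$, where $\Theta_i'$ takes the value $\alpha_i\omega_k$ at $(1-\tau_k)s_i$, is affine between these nodes, and equals $\alpha_i$ outside $[0,s_i]$. The nodes of $k-1$ and $k$ are $\alpha_i\omega_k$ apart, so $\Theta_i'$ is $(L/2)$-Lipschitz. Also $0<\Theta_i'\leq\alpha_i$. Fix the additive constants by $c_0:=0$, $\phi_i(p_i)=c_i$ and $c_{i+1}:=\phi_i(p_{i+1})$. The values $v_k:=\phi_i(x^k)$, for $k$ in phase $i$, are then well defined and strictly decreasing. We take $T_{i+1}$ so large that, in addition,
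\begin{equation}\label{small}
4\delta_is_i\leq\Delta,\qquad\alpha_is_i\leq\frac{\alpha_j\Delta}{2N}\quad(j<i),\qquad c_i+\alpha_i\|x^k-p_i\|\leq v_k\quad(k<T_i).
\end{equation}

We claim that
\begin{equation}\label{active}
\phi_j(x^k)\leq v_k\quad\text{and}\quad\phi_j(q)\leq c_N\qquad\text{for all }j\text{ and all }k\leq T_N.
\end{equation}
For $k<T_j$ the first inequality follows from the last condition in \eqref{small}, and in phase $j$ it is an equality. Let $k$ be in a phase $i>j$, and write $x^k=(1-\sigma_k)p_i+\sigma_kp_{i+1}+(\tau_k-\sigma_k)s_iu_i$. By \eqref{track} and \eqref{small},
$$
\langle u_j,x^k-p_{j+1}\rangle\geq\begin{cases}\Delta-2\delta_is_i\geq\Delta/2,&j\leq i-2,\\ \tau_k(\Delta-2\delta_is_i)\geq\tau_k\Delta/2,&j=i-1.\end{cases}
$$
Moreover, $c_{j+1}-c_N\leq\sum_{l>j}\alpha_ls_l\leq\alpha_j\Delta/2$. In the first case we get $\phi_j(x^k)\leq c_{j+1}-\alpha_j\Delta/2\leq c_N\leq v_k$. The same estimate gives $\phi_j(q)\leq c_N$ for every $j$. In the second case, $\phi_j(x^k)\leq c_i-\alpha_j\tau_k\Delta/2\leq c_i-\alpha_is_i\tau_k\leq v_k$. This proves \eqref{active}.

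For $T_i<k\leq T_{i+1}$ we have $\nabla\phi_i(x^k)=-\alpha_i\omega_ku_i$, and hence
$$
x^{k-1}-x^k-\nabla\phi_i(x^k)=-(\sigma_k-\sigma_{k-1})\zeta_i .
$$
This vector vanishes for $k\notin J_i$. For $k\in J_i$ we have $\omega_k=1$, and its norm is at most $4\delta_i\eta s_i=24\eta\alpha_i/L\leq L\alpha_i/128$. So Lemma~\ref{tilt} applies to $\phi_i$, phase $i$ and $J_i$. Let $\tilde\phi_i$ be the resulting function, and define
$$
f:=\max\{c_N,\tilde\phi_0,\dots,\tilde\phi_{N-1}\}\in\mathcal F_1(L).
$$
For $k\notin J_j$ we have $\{\tilde\phi_j\leq v_k\}=\{\phi_j\leq v_k\}$, which is a half-space. Together with \eqref{active}, this shows that $f(x^k)=\tilde\phi_i(x^k)=v_k$ in phase $i$, and that $f(q)=f(p_N)=c_N$. By Lemma~\ref{step}, the points $x^k$, continued by $x^k:=p_N$ for $k>T_N$, form the proximal sequence of $f$. For $k\notin\bigcup_iJ_i$, and in particular for $k\in K$, the set $\Omega_k$ is an intersection of half-spaces.
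\end{proof}

\begin{theorem}\label{th2}
Let $m\geq1$ and $0<L<1$, and let $K$ have gaps bounded by $g$ and infinite complement. There is $n_0=n_0(L,g)$ such that the following holds in $\R^n$ for $n\geq n_0$.

\noindent{\bf(a)} For every $F\in\mathcal F_m(L)$, every sequence generated by \eqref{method}--\eqref{param} that satisfies {\rm(H1)} and is convex along $K$ has a limit $x^*$, and
$$
\|x^*-x^0\|\leq\sum_{k\geq0}\|x^{k+1}-x^k\|\leq\exp_3(3n)\dist(x^0,U).
$$
{\bf(b)} There are $F\in\mathcal F_m(L)$ and $x^0$ for which \eqref{method}, with the standard parameters, generates exactly one sequence. This sequence satisfies {\rm(H1)}, is convex along $K$, and has a limit $x^*$ with
$$
\|x^*-x^0\|\geq\exp_3(n/10)\dist(x^0,U)>0 .
$$
\end{theorem}
\begin{proof}
For fixed $g$ we have $\ln\ln\Gamma(n,2^g)=O(8^nn^2\ln n)$. As $\ln8<3$, (a) follows from \eqref{upper}. For (b), apply Lemma~\ref{realize} to the chain of Lemma~\ref{far}, and take $F:=(f,\dots,f)$ and $x^0:=p_0$. Then $x^*=p_N$, the set $U$ consists of the minimizers of $f$, and $0<\dist(x^0,U)\leq\|p_0-q\|\leq1$.
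\end{proof}

\begin{remark}
The proof of \eqref{upper} uses only Lemma~\ref{near} and the closedness of the $\Omega_k$. So the upper bound holds for every $F$ with lower semicontinuous components, and for all $\lambda_k>0$ and $e^k\succ0$. The lower bound holds for arbitrarily small $L$, with fixed parameters and uniquely determined iterates. Thus neither a larger fixed margin in \eqref{param} nor a rule for selecting weak Pareto solutions removes the triply exponential growth.
\end{remark}

\section{Conclusions}\label{sec:con}
Under (H1), we have determined along which sets of iterations the convexity hypothesis of \cite{BFS} guarantees full convergence. In $\R^n$, $n\geq2$, these are the sets with bounded gaps. If such a set has infinite complement, the constant $2$ of Remark~\ref{fejer} must be replaced by $\exp_3(\Theta(n))$. In infinite dimension, with at least two objectives, only finitely many iterations can be exempted.

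Three questions remain. We have not found the exact coefficient of $n$ in Theorem~\ref{th2}. The number of smooth pieces in its lower bound grows with $n$, and we do not know the rate when this number is fixed. Finally, Example~\ref{hilbert} switches between two objectives, so it does not settle Theorem~\ref{th1}(b) for $m=1$.

\end{document}
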